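\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\En}{\mathcal E}
\newcommand{\bl}{\mathbf l}
\newcommand{\tF}{\widetilde F}

\title{How Informative Is a Lattice? Minimax Rates for the Joint Error Distribution in Multivariate Ordered Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the thresholds of a multivariate ordered response model govern the accuracy with which the joint distribution of its errors can be estimated, and which thresholds are best. When the covariate indices vary freely, we find the minimax risk on every lattice, up to logarithms, as an explicit function of the threshold gaps. We then optimize over lattices. With $n$ observations on two responses with $M\geq3$ categories each, equal spacing gives the rate $n^{-1/3}$, whereas geometric spacing gives $n^{-1/2+1/(4M-4)}$ and no spacing does better. For an arbitrary pattern of shared and exclusive covariates, the best risk is $n^{-1/2}+M^{-\kappa}$ up to subpolynomial factors, where $\kappa$ is determined by ranks of submatrices of the coefficient matrix. In particular, $r$ shared continuous covariates in general position and about $n^{1/(8r)}$ categories give a nearly parametric rate for any number of responses, without exclusion restrictions or large support.

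\medskip
\textbf{Keywords}: Ordered response, lattice structure, minimax rate, interval censoring, scale design

\textbf{JEL Classification}: C14, C35, C83
\end{abstract}

\section{Introduction}

Ordered response models describe latent quantities that are recorded on short scales. When one agent gives several such responses, counterfactuals involving more than one of them depend on the joint cumulative distribution function (c.d.f.) $F$ of the unobservables. Komarova and Matcham (2025) study $F$ in \emph{lattice models}, where each response has its own fixed thresholds. They identify it when all but one of the latent processes have an exclusive covariate with enough support, and they propose estimators without deriving rates. Komarova and Matcham (2026) treat more general threshold structures.

With covariates of large support, one threshold per dimension is enough for this identification argument. We ask what the other thresholds are worth. How does the attainable accuracy depend on the lattice, and which lattice is the most informative? The first question arises whenever such a model is estimated. The second arises whenever the categories are brackets chosen by a survey designer.

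The semiparametric literature on univariate ordered response, such as Klein and Sherman (2002) and Coppejans (2007), concentrates on index parameters and thresholds. The closest results on $F$ come from interval censoring. A lattice with binary responses is a current status model. There Groeneboom (2013) attains the pointwise rate $n^{-1/3}$ for twice differentiable bivariate $F$, and Gao and Wellner (2013) obtain the Hellinger rate $n^{-1/3}$, up to logarithms, in any dimension. Two random inspection times that may be arbitrarily close improve the univariate rate only to $(n\log n)^{-1/3}$ (Birg\'e, 1999; Groeneboom and Ketelaars, 2011). A lattice differs from these schemes because covariates move all the thresholds of a response together. Groeneboom and Jongbloed (2025) meet this structure, in one dimension and with a fixed equal spacing, in uniform deconvolution. Sensitivity to the widths of the intervals is also familiar from boxcar deconvolution in white noise (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011). Moss and Gr{\o}nneberg (2023) bound latent correlations from ordinal data without covariates. We know of no earlier work that gives the risk on an arbitrary lattice or optimizes it.

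We obtain three results. Theorem 1 gives the minimax risk, up to logarithms, on every lattice when the indices vary freely. Its constants depend neither on the thresholds nor on their number. It implies that a nearly parametric rate takes about $\sqrt n$ equally spaced categories but only $O(\log n)$ geometrically spaced ones.

Theorem 2 finds the best exponent for each fixed number of categories and responses. A single narrow middle category already beats the cube-root rate by a power of $n$.

Theorem 3 allows any pattern of shared and exclusive covariates, with arbitrarily small support. Then $F$ need not be identified on any finite lattice. We determine the power of $n$ to which the number of categories must grow before the discrete responses are nearly as informative as the errors themselves.

Several tools are borrowed. Matching a linear estimator with a two-point bound follows Donoho and Liu (1991). The dyadic expansion is standard in hyperbolic cross approximation (D\~ung, Temlyakov and Ullrich, 2018). Building a c.d.f.\ from increments at all dyadic scales is the idea behind hierarchical range queries (see Cormode, Kulkarni and Srivastava, 2019). Recovery through an empirical Gram operator at independent points appears in Krieg and Ullrich (2021) and, outside $L_2$, in D\~ung (2026). The vertices of a lattice are strongly dependent, and we handle them with a matrix version of the partial averages of Kim and Vu (2000).

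Section 2 sets out the model. Section 3 treats freely varying indices and Section 4 general ones. Section 5 concludes. All proofs are in the Appendix.

\section{Model formulation}

There are $D\geq1$ latent processes $Y^{*c_d}=x_d\beta_d+\varepsilon_d$. Response $d$ takes values $y^{(d)}_1<\dots<y^{(d)}_{M_d}$, separated by the thresholds $A_d=\{\alpha^{(d)}_1<\dots<\alpha^{(d)}_{M_d-1}\}$. With $v=-(x_1\beta_1,\dots,x_D\beta_D)$,
\[
Y^{c_d}\leq y^{(d)}_j\iff\varepsilon_d\leq\alpha^{(d)}_j+v_d .
\]
We call $A=A_1\times\dots\times A_D$ the \emph{lattice} and $g^{(d)}_j=\alpha^{(d)}_{j+1}-\alpha^{(d)}_j$, $j=1,\dots,M_d-2$, its \emph{gaps}. An observation reveals $v$ and the cell of the shifted lattice $A+v$ that contains $\varepsilon$. We have $n\geq3$ independent observations.

To isolate the estimation of $F$, we treat the index parameters, the thresholds and the distribution of $v$ as known.\footnote{Komarova and Matcham (2025) likewise fix index parameters and thresholds when they compare second-step estimators. Our lower bounds remain valid when these objects are unknown. The upper bounds use them.}

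\begin{assumption}
The vector $\varepsilon$ is independent of $x$. Its c.d.f.\ belongs to the class $\mathcal F$ for which every subvector of $\varepsilon$ has a density bounded by a given $B\geq1$.
\end{assumption}

The density need not be smooth and the support may be unbounded.

\begin{definition}[Risk of a lattice]
The minimax risk of $A$ is
\[
\Risk(A)=\inf_{\widehat F}\ \sup_{F\in\mathcal F}\ E\sup_{z\in[0,1]^D}|\widehat F(z)-F(z)| .
\]
\end{definition}

A change of units turns any bounded box into $[0,1]^D$. If the errors were observed, the risk would be of order $n^{-1/2}$. Below, $c$ and $C$ are positive constants that may depend on $D$, $B$ and the distribution of $v$. They do not depend on $n$ or the lattice unless we say so, and $\asymp$ means equality up to such constants.

\section{Specification with exclusive covariates}

\begin{assumption}
All thresholds lie in $[0,1]$. The vector $v$ has a bounded density $f_v$ that is bounded away from zero on $[-2,2]^D$.
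\end{assumption}

This is a quantitative form of the joint variation that exclusive covariates with large support provide.

\subsection{Estimation on a given lattice}

Define
\[
I_d(\xi)=1+\sum_{j=1}^{M_d-2}\frac{4\sin^2(\xi g^{(d)}_j/2)}{g^{(d)}_j},\qquad
V_d(R)=\int_0^R\frac{d\xi}{I_d(\xi)},
\]
\[
V(R)=\max\Big\{\prod_{d}V_d(R_d):\ R_d\geq1,\ \prod_dR_d=R\Big\}.
\]
The function $I_d$ measures the information about a perturbation of $F$ with frequency $\xi$. A category of width $g$ is chosen with probability of order $g$ and reveals an increment of $F$ over a distance $g$. It is therefore very informative at frequencies near $1/g$, but blind to perturbations with period $g$.

Since $1\leq I_d(\xi)\leq1+\xi^2$, we have $(\pi/4)^D\leq V(R)\leq R$. As $V$ is continuous and nondecreasing, a unique $R_n\in[n^{1/3},Cn^{1/2}]$ solves
\[
R_n^2\,V(R_n)=n .
\]

\begin{theorem}
Under Assumptions 1 and 2, for every lattice,
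\[
\frac c{R_n}\leq\Risk(A)\leq\frac{C(\log n)^{D+1/2}}{R_n}.
\]
\end{theorem}

The estimator is explicit and requires no optimization. Three lattices illustrate the formula.

\begin{corollary}
Under Assumptions 1 and 2, up to powers of $\log n$:
\begin{itemize}
\item[(a)] a fixed lattice has risk $n^{-1/3}$, with constants that depend on it;
\item[(b)] with $M\geq3$ categories and all gaps equal to $1/(M-2)$, the risk is $n^{-1/2}+(nM)^{-1/3}$;
\item[(c)] with gaps $2^{-1},\dots,2^{-q}$ in each dimension and $q\geq\frac12\log_2n$, the risk is $n^{-1/2}$.
\end{itemize}
\end{corollary}

Equal spacing performs poorly because all interior categories are blind to the same perturbations.

\subsection{Choice of the lattice}

Now fix the number $M$ of categories in each dimension and put $q=M-2$. We describe gaps on a logarithmic scale by a vector $b$ with $0\leq b_1\leq\dots\leq b_q$. With $b_{-1}=b_0=0$ and $b_{q+1}=\infty$, let
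\[
\varphi_b(s)=\max_{1\leq j\leq q+1}\ \min\Big\{s-\frac{b_{j-2}+b_{j-1}}2,\ \frac{b_j-b_{j-1}}2\Big\},
\]
\[
\theta(D,M)=\min_{b^1,\dots,b^D}\ \ \max_{s_d\geq0,\ \sum_d s_d=1}\ \sum_{d=1}^D\varphi_{b^d}(s_d).
\]

\begin{theorem}
Suppose Assumptions 1 and 2 hold, and let $A$ range over lattices with $M$ categories in each dimension. With $\theta=\theta(D,M)$ and constants that depend on $M$,
\[
c\,n^{-1/(2+\theta)}\leq\inf_A\Risk(A)\leq C(\log n)^C\,n^{-1/(2+\theta)} .
\]
Moreover $\theta(D,2)=1$, and for $M\geq3$,
\[
\frac1{2M-4}\leq\theta(D,M)\leq\frac D{D+2M-5}.
\]
The second inequality is an equality if $D\leq2$ or $M=3$. In these cases the optimal exponent is attained by gaps $g^{(d)}_j\asymp n^{-2j/(3D+4M-10)}$.
\end{theorem}

\begin{table}[h]
\centering
\caption{The optimal exponent $1/(2+\theta)$}
\begin{tabular}{lccccc}
\toprule
&$M=2$&$M=3$&$M=4$&$M=5$&$M=7$\\
\midrule
$D=1$&$1/3$&$2/5$&$4/9$&$6/13$&$10/21$\\
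$D=2$&$1/3$&$3/8$&$5/12$&$7/16$&$11/24$\\
\bottomrule
\end{tabular}
\end{table}

For two responses and $M\geq3$ the exponent is $\frac12-\frac1{4(M-1)}$. The best $3\times3$ lattice has middle categories of width about $n^{-1/4}$. With three categories and $D$ responses the exponent is $(D+1)/(3D+2)$. The optimal exponent thus depends on the dimension, although the exponent on a fixed lattice does not.

No fixed $M$ reaches the exponent $1/2$. The reason is that all agents face the same gaps. If the width of a middle category could be randomized across agents, three categories would give $n^{-1/2}$ up to logarithms (see the remark after the proof of Theorem 1).

\section{Specification with shared covariates}

We now drop Assumption 2 and allow thresholds anywhere on the line.

\begin{assumption}
The vector $v$ takes values in finitely many translates of a linear subspace $L\subseteq\mathbb R^D$. Its distribution is at least a positive multiple of the uniform distribution $\rho$ on some ball in one of these translates.
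\end{assumption}

This holds when some covariates take finitely many values and, given one such value, the others have a density bounded away from zero on some ball. The ball may be arbitrarily small. The space $L$ is then spanned by the columns of the coefficient matrix of the continuous covariates, which has one row for each response. Exclusion restrictions are zeros in this matrix.

For $S\subseteq\{1,\dots,D\}$ let $r(S)$ be the dimension of the projection of $L$ on the coordinates in $S$. It is the rank of the corresponding rows. Define
\[
\kappa=\min_{S:\ r(S)<|S|}\ \frac{|S|^2}{|S|-r(S)},
\]
with $\kappa=\infty$ if $L=\mathbb R^D$.

\begin{theorem}
Suppose Assumptions 1 and 3 hold, and let $A$ range over lattices with at most $M\geq2$ categories in each dimension. For every $\gamma<\kappa$, with constants that depend on $\gamma$ but not on $n$ or $M$,
\[
c\big(n^{-1/2}+M^{-\kappa}\big)\leq\inf_A\Risk(A)\leq C\big(n^{-1/2}(\log n)^C+M^{-\gamma}\big).
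\]
\end{theorem}

The term $M^{-\kappa}$ reflects a failure of identification. The responses in $S$ have fewer than $M^{|S|}$ vertices, and covariates move them in $r(S)$ directions. This leaves unvisited regions of width $h\asymp M^{-|S|/(|S|-r(S))}$, inside which a c.d.f.\ with bounded density can change by about $h^{|S|}$. The upper bound shows that, on a suitable lattice, essentially nothing larger can be hidden, and that filling in these regions amplifies sampling noise only logarithmically. That lattice consists of randomly placed thresholds, each followed by a geometric cluster.

To illustrate, suppose $r\geq1$ continuous covariates are shared by $D>r$ responses and any $r$ rows of the coefficient matrix are linearly independent. Then $\kappa=\min_{r<s\leq D}s^2/(s-r)$, so
\[
\kappa=\frac{D^2}{D-r}\quad\text{if }D<2r,\qquad\qquad\kappa=4r\quad\text{if }D\geq2r .
\]
For every $D\geq2r$ and $\epsilon>0$, therefore, $n^{1/(8r)+\epsilon}$ categories give the rate $n^{-1/2}$ up to logarithms, and $n^{1/(8r)-\epsilon}$ do not. If some response has no continuous covariate, then $\kappa=1$ and about $\sqrt n$ categories are needed. Discrete covariates, exclusive or not, leave the exponent unchanged.

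\section{Conclusion}

The spacing of the thresholds changes the risk of estimating the joint error distribution by powers of the sample size. Scales that mix wide and narrow categories are far more informative than evenly spaced ones, and additional categories can replace exclusive covariates at an explicit rate. We have not determined the logarithmic factors, a closed form for $\theta(D,M)$ when $D\geq3$ and $M\geq4$, or the effect of estimating the objects that Section 2 treats as known.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. \emph{Math. Methods Statist.} 8.

Coppejans, M. (2007). On efficient estimation of the ordered response model. \emph{J. Econometrics} 137.

Cormode, G., T. Kulkarni and D. Srivastava (2019). Answering range queries under local differential privacy. \emph{Proc. VLDB Endowment} 12.

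Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19.

D\~ung, D. (2026). Least squares sampling recovery of mixed smoothness classes beyond the $L_2$ case. arXiv:2612.03648.

D\~ung, D., V. Temlyakov and T. Ullrich (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.

Gao, F. and J. Wellner (2013). Global rates of convergence of the MLE for multivariate interval censoring. \emph{Electron. J. Stat.} 7.

Groeneboom, P. (2013). The bivariate current status model. \emph{Electron. J. Stat.} 7.

Groeneboom, P. and G. Jongbloed (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

Groeneboom, P. and T. Ketelaars (2011). Estimators for the interval censoring problem. \emph{Electron. J. Stat.} 5.

Johnstone, I. and M. Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32.

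Kim, J. H. and V. Vu (2000). Concentration of multivariate polynomials and its applications. \emph{Combinatorica} 20.

Klein, R. and R. Sherman (2002). Shift restrictions and semiparametric estimation in ordered response models. \emph{Econometrica} 70.

Komarova, T. and W. Matcham (2025). Multivariate ordered discrete response models with lattice structures. arXiv:2511.03418.

Komarova, T. and W. Matcham (2026). The anatomy of dependence in multivariate ordered choice. arXiv:2205.05779.

Krieg, D. and M. Ullrich (2021). Function values are enough for $L_2$-approximation. \emph{Found. Comput. Math.} 21.

Moss, J. and S. Gr{\o}nneberg (2023). Partial identification of latent correlations with ordinal data. \emph{Psychometrika} 88.

Pensky, M. and T. Sapatinas (2011). Multichannel boxcar deconvolution with growing number of channels. \emph{Electron. J. Stat.} 5.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

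Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\par}

\section*{Appendix}

\textbf{Preliminaries.} Lower bounds use Le Cam's method (Tsybakov, 2009, Theorem 2.2). If two members of $\mathcal F$ differ by $\delta$ at a point of $[0,1]^D$, and the chi-square divergence between the laws of one observation is at most $1/n$, then $\Risk(A)\geq c\delta$. We take one member to be $F_0$, the uniform c.d.f.\ on $[-1,2]^D$. Any distribution whose density is at most twice that of $F_0$ belongs to $\mathcal F$.

For upper bounds we may assume $n$ is large, and it suffices to work pointwise.

\begin{lemma}
Let $N=\lceil8(D+1)\log(n+1)\rceil$ and $n'=\lfloor n/N\rfloor$. If an estimator based on $n'$ observations has mean squared error at most $\delta^2$ for all $z\in[0,1]^D$ and $F\in\mathcal F$, then $\Risk(A)\leq2\delta+C/n$.
\end{lemma}

\noindent\textbf{Proof.} Compute the estimator on $N$ disjoint subsamples. At each point of $\{0,1/n,\dots,1\}^D$ take the median and truncate it to $[0,1]$. By the Chebyshev and Hoeffding inequalities, it errs by more than $2\delta$ with probability at most $e^{-N/8}\leq(n+1)^{-D-1}$. Take a union bound, and extend from the nearest grid point using that $F$ is $B$-Lipschitz in each coordinate. $\blacksquare$

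\medskip
We next localize $F$ and expand it dyadically. Let $\chi$ equal $1$ on $[0,1]$, vanish outside $[-1,2]$, and be linear in between. Put
\[
h_e(t)=\chi(t)1\{e\leq t\},\qquad H_\varepsilon(z)=\prod_dh_{\varepsilon_d}(z_d),\qquad\tF=EH_\varepsilon .
\]
Then $\tF=F$ on $[0,1]^D$. With $\nabla_gf(t)=f(t+g)-f(t)$,
\begin{equation}\label{inc}
|\nabla_gh_e(t)|\leq g+1\{t<e\leq t+g\}.
\end{equation}
For $\bl\in\{0,1,\dots\}^D$ write $|\bl|=\sum_dl_d$, and let $\nabla_\bl$ apply $\nabla_{2^{-l_d}}$ in each coordinate with $l_d\geq1$. Since $|\nabla_\bl H_\varepsilon|\leq1$, (\ref{inc}) and Assumption 1 give
\begin{equation}\label{mom}
E|\nabla_\bl H_\varepsilon(z)|^2\leq E|\nabla_\bl H_\varepsilon(z)|\leq2^DB\,2^{-|\bl|}.
\end{equation}

Write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. Let $\hat k_0$ be smooth, even and $[0,1]$-valued, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $w_0=k_0$ and, for $l\geq1$,
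\[
\hat k_l(\xi)=\hat k_0(2^{-l}\xi)-\hat k_0(2^{1-l}\xi),\qquad\hat w_l(\xi)=\frac{\hat k_l(\xi)}{e^{i2^{-l}\xi}-1}.
\]
Both are supported in $2^{l-2}\leq|\xi|\leq2^l$. The $w_l$ with $l\geq1$ are dilations of one real Schwartz function, so for all $l\geq0$,
\begin{equation}\label{decay}
|w_l(t)|\leq C2^l(1+2^l|t|)^{-2}.
\end{equation}
The product kernels $k_\bl$ and $w_\bl$ satisfy $k_\bl*f=w_\bl*\nabla_\bl f$. Hence $\|k_\bl*\tF\|_\infty\leq C2^{-|\bl|}$ by (\ref{mom}). The sums of $k_\bl$ over growing cubes of indices form an approximate identity, so $\tF=\sum_\bl k_\bl*\tF$. With $\Pi f=\sum_{|\bl|\leq J}k_\bl*f$ and $J\geq1$, it follows that
\begin{equation}\label{bias}
\|\tF-\Pi\tF\|_\infty\leq CJ^{D-1}2^{-J}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem 1.} We omit the superscript $(d)$ on gaps and thresholds. For real $u,h\in L_2(\mathbb R)$ define
\[
\En_d(u,h)=\int uh+\sum_j\frac1{g_j}\int\nabla_{g_j}u\,\nabla_{g_j}h=\frac1{2\pi}\int I_d\,\hat u\,\overline{\hat h},
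\]
and write $\En_d(u)=\En_d(u,u)$.

\emph{Upper bound.} Let $J=\lfloor\log_2R_n\rfloor$. Fix $z$ and $\bl$ with $|\bl|\leq J$, and define $u_d$ by $\hat u_d(\xi)=e^{-i\xi z_d}\hat k_{l_d}(\xi)/I_d(\xi)$. Then
\begin{equation}\label{rep}
\En_d(u_d,h)=(k_{l_d}*h)(z_d),\qquad\En_d(u_d)=\frac1{2\pi}\int\frac{\hat k_{l_d}^2}{I_d}\leq V_d(2^{l_d}).
\end{equation}
Put
\[
\phi_d(t,e)=(u_dh_e)(\alpha_1+t)+\sum_j\frac1{g_j}\big(\nabla_{g_j}u_d\,\nabla_{g_j}h_e\big)(\alpha_j+t).
\]
The variable $\phi_d(v_d,\varepsilon_d)$ is observed, because it involves $\varepsilon_d$ only through the indicators $1\{\varepsilon_d\leq\alpha_j+v_d\}$. Also $\phi_d(t,e)=0$ for $|t|>2$, and $\int\phi_d(t,e)dt=\En_d(u_d,h_e)$. By (\ref{rep}) and independence,
\[
Z_\bl=\frac1{f_v(v)}\prod_d\phi_d(v_d,\varepsilon_d)
\]
is unbiased for $(k_\bl*\tF)(z)$.

To bound its variance, write $\Delta_j(t)=|\nabla_{g_j}u_d(\alpha_j+t)|$. By (\ref{inc}),
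\[
|\phi_d(t,e)|\leq|u_d(\alpha_1+t)|+\sum_j\Delta_j(t)+\sum_j\frac{\Delta_j(t)}{g_j}1\{\alpha_j<e-t\leq\alpha_{j+1}\}.
\]
We have $(\sum_j\Delta_j)^2\leq\sum_j\Delta_j^2/g_j$ because $\sum_jg_j\leq1$, and the indicators are disjoint. Hence $\int\phi_d(t,e)^2dt\leq3(\En_d(u_d)+Q_d(e))$, where
\[
Q_d(e)=\sum_j\int\frac{\Delta_j(t)^2}{g_j^2}1\{\alpha_j<e-t\leq\alpha_{j+1}\}\,dt,\qquad\int Q_d(e)\,de\leq\En_d(u_d).
\]
Expanding the product over $d$ and applying Assumption 1 to each term gives
\begin{equation}\label{var}
EZ_\bl^2\leq C\prod_d\En_d(u_d)\leq CV(R_n).
\end{equation}
Average $\sum_{|\bl|\leq J}Z_\bl$ over $n'$ observations. By (\ref{bias}) and (\ref{var}), the root mean squared error is at most $CJ^D(R_n^{-1}+\sqrt{V(R_n)/n'})$. Since $V(R_n)/n=R_n^{-2}$, Lemma 1 gives the upper bound.

\emph{Lower bound.} Let $R_1^*,\dots,R_D^*$ attain the maximum in $V(R_n)$, and now define $u_d$ by
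\[
\hat u_d(\xi)=\frac{\pi e^{-i\xi/2}\,1\{|\xi|\leq R_d^*\}}{V_d(R_d^*)\,I_d(\xi)}.
\]
Fourier inversion gives $u_d(\frac12)=1$, $|u_d|\leq1$ and $|u_d'|\leq R_d^*$. Also $\En_d(u_d)=\pi/V_d(R_d^*)$.

The function $\psi_d(t)=u_d(t)(1-|2t-1|)_+$ is supported in $[0,1]$ and has $|\psi_d'|\leq3R_d^*$. From $|\nabla_g\psi_d|\leq|\nabla_gu_d|+2g|u_d|$ and $\sum_jg_j\leq1$ we get $\En_d(\psi_d)\leq9\En_d(u_d)$. Let
\[
F_1(z)=F_0(z)+\delta\prod_d\psi_d(z_d),\qquad\delta=c_0/R_n,\qquad c_0\leq9^{-D}.
\]
The density changes by at most $3^{-D}$, so $F_1\in\mathcal F$. The two c.d.f.s differ by $\delta$ at $(\frac12,\dots,\frac12)$.

Given $v$, the chi-square divergence is $\delta^2\prod_d\sum_{\mathcal I}\psi_d(\mathcal I)^2/P_0(\mathcal I)$. Here $\mathcal I$ runs over the intervals cut out by $A_d+v_d$, $\psi_d(\mathcal I)$ is the increment of $\psi_d$, and $P_0$ is uniform on $[-1,2]$. A nonzero increment requires an endpoint in $[0,1]$. In that case $P_0(\mathcal I)=g_j/3$ for an interval of length $g_j$, and $P_0(\mathcal I)\geq1/3$ for a half-line. The $d$th sum therefore has Lebesgue integral in $v_d$ at most $6\En_d(\psi_d)$. As $f_v$ is bounded, the divergence for one observation is at most $C\delta^2/V(R_n)=Cc_0^2/n$. Take $c_0$ small. $\blacksquare$

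\medskip
\noindent\emph{Remark.} If dimension $d$ has the single gap $2^{-l_d}$, then $I_d\geq c2^{l_d}$ on the support of $\hat k_{l_d}$. By (\ref{rep}) and (\ref{var}), $EZ_\bl^2\leq C$. Giving each $\bl$ with $|\bl|\leq\log_2n$ its own subsample and its own three-category scales proves the claim at the end of Section 3.

\medskip
\noindent\textbf{Proof of Corollary 1.} (a) Each $I_d$ is bounded, so $V(R)\asymp R$.

(b) With $q=M-2$, the function $I_d(\xi)=1+4q^2\sin^2(\xi/2q)$ has period $2\pi q$. The integral of $1/I_d$ over a period is $2\pi q/\sqrt{1+4q^2}\asymp1$. Thus $V_d(R)\asymp1+R/q$ for $R\geq1$, and expanding the product gives $V(R)\asymp1+R/q$.

(c) For $1\leq\xi\leq\sqrt n$ some gap has $\frac12\leq\xi g_j\leq1$, so $I_d(\xi)\geq c\xi$. Hence $V(\sqrt n)\leq C(\log n)^D$ and $R_n\geq c\sqrt n(\log n)^{-D/2}$. $\blacksquare$

\medskip
The next lemma evaluates $V_d$ for a fixed number of gaps. Its constants depend on $q$.

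\begin{lemma}
Let $1=g_{-1}=g_0\geq g_1\geq\dots\geq g_q>g_{q+1}=0$, with $q\geq1$, and
\[
W(R)=\max_{1\leq j\leq q+1}\min\Big\{R\sqrt{g_{j-2}g_{j-1}},\ \sqrt{g_{j-1}/g_j}\Big\}.
\]
(i) If $g_1,\dots,g_q$ are the gaps of dimension $d$, in any order, then $V_d(R)\geq cW(R)$.

\noindent(ii) If $N\geq2$ and $g_q\geq N^{-2}$, there are $\omega_j\in[\frac1{2q},\frac1q]$ such that the gaps $\omega_jg_j$ give $V_d(R)\leq C(\log N)^3W(R)$ for all $1\leq R\leq N$.
\end{lemma}

\noindent\textbf{Proof.} Write $I_d=1+\sum_iX_i$, where $X_i$ is the term of the $i$th gap, and put $X_{-1}=X_0=0$.

(i) Fix $j$ and let $R'=\min\{R,(g_{j-2}g_j)^{-1/2}\}$. Since $X_i\leq\min\{4/g_i,\xi^2g_i\}$, we have $X_i\leq4/g_{j-2}$ on $[0,R']$ for all $i\neq j-1$. The same bound holds for $i=j-1$ whenever $\xi g_{j-1}$ lies in $[0,\sqrt{g_{j-1}/g_{j-2}}]$ modulo $2\pi$. This happens on a fraction at least $\sqrt{g_{j-1}/g_{j-2}}/2\pi$ of $[0,R']$. Hence $V_d(R)\geq cR'\sqrt{g_{j-2}g_{j-1}}$, which is $c$ times the $j$th term of $W(R)$.

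(ii) Draw the $\omega_j$ independently and uniformly. Fix $\xi\geq1$ and choose $j$ with $1/g_{j-1}\leq\xi<1/g_j$. For $1\leq i<j$ the phase $\xi\omega_ig_i$ is uniform on an interval of length at least $1/(2q)$, so it has a bounded density modulo $2\pi$. Therefore
\[
E(1+X_i)^{-1/2}\leq C\int_0^{2\pi}\Big(1+\frac{\sin^2(t/2)}{g_i}\Big)^{-1/2}dt\leq C\sqrt{g_i}\,\log N .
\]
The final bound is trivial for $i\leq0$. If $j\leq q$ we also have $X_j\geq c\xi^2g_j$. Apply $I_d\geq\sqrt{(1+X_i)(1+X_{i+1})}$ with $i=j-2$ and, if $j\leq q$, with $i=j-1$. The two resulting bounds give
\[
E\frac1{I_d(\xi)}\leq C(\log N)^2\,\frac{W(\xi)}\xi .
\]
So some realization satisfies $\int_1^N(I_dW)^{-1}d\xi\leq C(\log N)^3$. The claim follows because $W$ is nondecreasing and $V_d(1)\leq1\leq W(1)$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem 2.} If $M=2$, then $\varphi_b(s)=s$ and $V(R)=R$, so assume $q\geq1$. Each $\varphi_b$ is nondecreasing, with $0\leq\varphi_b(s)\leq s$.

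Replacing each $b_j$ by $\min\{b_j,2\}$ does not increase $\varphi_b$ on $[0,1]$: the first affected term cannot increase, and the later ones are nonpositive. By compactness the minimum defining $\theta$ is attained, with all $b^d_j\leq2$.

\emph{The rate.} If $R>1$ and $g_j=R^{-b_j}$, then $W(R^s)=R^{\varphi_b(s)}$. By Lemma 2(i), every lattice has $V(R)\geq cR^\theta$, and hence $R_n\leq Cn^{1/(2+\theta)}$.

Conversely, let $R=n^{1/(2+\theta)}$ and apply Lemma 2(ii), with $N=R$, to the minimizing vectors. The gaps obtained sum to at most $1$ in each dimension and give $V(R)\leq C(\log n)^{3D}R^\theta$. Either $R_n\geq R$ or $n\leq R_n^2V(R)$. In both cases $R_n\geq cR(\log n)^{-3D/2}$. Theorem 1 now gives both bounds on the risk.

\emph{Upper bound on $\theta$.} Put $\tau=1/(D+2q-1)$ and $\Lambda=(2q-1)\tau=1-D\tau$. For $b_j=2j\tau$ we have $\varphi_b(s)\leq\max\{\tau,s-\Lambda\}$. If all $\varphi_b(s_d)\leq\tau$, their sum is at most $D\tau$. Otherwise one of them is at most $s_d-\Lambda$, and the sum is at most $1-\Lambda=D\tau$. Thus $\theta\leq D\tau$. When equality holds, this $b$ gives the gaps in the statement.

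\emph{Equality for $D\leq2$ or $q=1$.} Take any $b^1,\dots,b^D$. By monotonicity it suffices to find $s_d\geq0$ with $\sum s_d\leq1$ and $\sum\varphi_{b^d}(s_d)\geq D\tau$. If $(b^d_{q-1}+b^d_q)/2\leq\Lambda$ for some $d$, the term $j=q+1$ gives $\varphi_{b^d}(1)\geq D\tau$ and we are done.

Otherwise each $t\in[0,\Lambda]$ lies in one of the intervals $[b^d_{j-1},b^d_j)$ with $1\leq j\leq q$. Call its length $\ell_d(t)$. At most half of the last interval lies in $[0,\Lambda]$, so
\[
\int_0^\Lambda\frac{dt}{\ell_d(t)}\leq q-\frac12=\frac\Lambda{2\tau}.
\]
The $j$th term of $\varphi_{b^d}$ shows that $\varphi_{b^d}(t+y)\geq y$ for $0\leq y\leq\ell_d(t)/2$.
\begin{itemize}
\item If $D=1$, some $t$ has $\ell_1(t)\geq2\tau$. Take $s_1=t+\tau$.
\item If $D=2$, some $t$ has $1/\ell_1(t)+1/\ell_2(\Lambda-t)\leq1/\tau$, and so $\ell_1(t)+\ell_2(\Lambda-t)\geq4\tau$. Take $s_1=t+y_1$ and $s_2=\Lambda-t+y_2$ with admissible $y_1+y_2=2\tau$.
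\item If $q=1$, then $\ell_d(0)=b^d_1>2\tau$ for all $d$. Take $s_d=\tau$.
\end{itemize}
Finally, $\theta(D,M)\geq\theta(1,M)=1/(2q)$ because $\varphi_b\geq0$. $\blacksquare$

\medskip
For Theorem 3 we need a sampling inequality. After translating the thresholds and shrinking the ball, we may assume that $\rho$ is uniform on a ball in $L$ with center $0$ and radius at most $\frac12$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\lambda$ be the uniform probability on $\mathbb T^D$, and let $\|\cdot\|_2$ be the norm of $L_2(\lambda)$. Let $\mathcal P_R$ be the space of trigonometric polynomials with frequencies in $\{\xi\in\mathbb Z^D:\prod_d\max(1,|\xi_d|)\leq R\}$.

\begin{lemma}
Let $0<\gamma<\kappa$. There is $\eta>0$ with the following property. For all large $m$ and $R=m^\gamma$, there are measures $\mu_1,\dots,\mu_D$, each uniform on $m$ points of $\mathbb T$, such that $\sigma=(\mu_1\otimes\dots\otimes\mu_D)*\rho$ satisfies
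\[
\Big|\int p_1\overline{p_2}\,d\sigma-\int p_1\overline{p_2}\,d\lambda\Big|\leq Dm^{-\eta}\|p_1\|_2\|p_2\|_2\qquad\text{for all }p_1,p_2\in\mathcal P_R .
\]
\end{lemma}

\noindent\textbf{Proof.} We use only that $|S|-r(S)\leq|S|^2/\kappa$ for all $S$, so an infinite $\kappa$ may be replaced by any finite number above $\gamma$. Put $\eta=(1-\gamma/\kappa)/4$ and $\Gamma=m^{1-3\eta}$.

For $U\subseteq\{1,\dots,D\}$ let $K_U$ be the operator on $\mathcal P_R$ with quadratic form $E|p(a+v)|^2$. Here $v\sim\rho$, $a_d=0$ for $d\in U$, and the other $a_d$ are uniform on $\mathbb T$, all independently. In particular, $K_\emptyset$ is the identity.

\emph{Step 1: $\|K_U\|\leq\Gamma^{|U|}$ for large $m$.} Let $U\neq\emptyset$, and let $\zeta_d$ be the orthogonal projection of the $d$th unit vector on $L$. The family $\{\zeta_d:d\in S\}$ has rank $r(S)$.

There is a finite measure $\rho'\geq\rho$ on $L$ whose Fourier transform vanishes when $|\sum_d\xi_d\zeta_d|>1$. Indeed, take the density $C|\hat\beta|^2$, where $\beta\geq0$ is a smooth bump on $L$ supported in the ball of radius $\frac12$. If $L=\{0\}$, take $\rho'=\rho$.

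Replacing $\rho$ by $\rho'$ increases the quadratic form. In the Fourier basis the new matrix has bounded entries, and entry $(\xi',\xi)$ vanishes unless
\begin{equation}\label{row}
\xi_d=\xi_d'\ \text{ for }d\notin U\qquad\text{and}\qquad\Big|\sum_{d\in U}(\xi_d-\xi_d')\zeta_d\Big|\leq1 .
\end{equation}
So $\|K_U\|$ is at most $C$ times the largest number of solutions $\xi$ for a given $\xi'$.

Group the frequencies by $l_d=\lfloor\log_2\max(1,|\xi_d|)\rfloor$. There are at most $C(\log R)^D$ groups, each with $|\bl|\leq\log_2R$. Fix a group. Scan $U$ in decreasing order of $l_d$, and keep $d$ when $\zeta_d$ is linearly independent of the vectors already kept. Call the kept set $U_0$. By (\ref{row}), the coordinates in $U\setminus U_0$ determine those in $U_0$ up to $C$ choices. The group therefore contains at most $C\prod_{d\in U\setminus U_0}2^{l_d}$ solutions.

Each set $S_t=\{d\in U:l_d\geq t\}$ is an initial segment of the scan, so $|S_t\cap U_0|=r(S_t)$. Consequently,
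\[
\sum_{d\in U\setminus U_0}l_d=\sum_{t\geq1}\big(|S_t|-r(S_t)\big)\leq\sum_{t\geq1}\frac{|S_t|^2}\kappa\leq\frac{|U|}\kappa\sum_{t\geq1}|S_t|\leq\frac{|U|}\kappa\log_2R .
\]
Hence $\|K_U\|\leq C(\log m)^Dm^{(1-4\eta)|U|}\leq\Gamma^{|U|}$.

\emph{Step 2: choice of the $\mu_d$.} For $U\subseteq\{d+1,\dots,D\}$ define $K_U^d$ like $K_U$, but with $a_i\sim\mu_i$ for $i\leq d$. We choose the measures successively so that, for all such $U$,
\begin{equation}\label{ind}
\|K_U^d-K_U\|\leq d\,m^{-\eta}\,\Gamma^{|U|}.
\end{equation}
This is trivial for $d=0$. Suppose it holds for $d-1$, and draw the $m$ points of $\mu_d$ independently and uniformly. Then $K_U^d$ is an average of $m$ independent matrices. Each is $K^{d-1}_{U\cup\{d\}}$ conjugated by a translation in coordinate $d$, which is unitary on $\mathcal P_R$. They are thus positive semidefinite with norm at most $2\Gamma^{|U|+1}$. Their mean $K_U^{d-1}$ has norm at most $2\Gamma^{|U|}$.

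The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centered Hermitian $N\times N$ matrices with $\|X_i\|\leq u$ and $\|\sum EX_i^2\|\leq s^2$ satisfy
\[
P\Big(\Big\|\sum X_i\Big\|\geq t\Big)\leq2N\exp\Big(-\frac{t^2/2}{s^2+ut/3}\Big).
\]
Apply it to the centered summands with $u=2\Gamma^{|U|+1}$, $s^2=4m\Gamma^{2|U|+1}$ and $t=m^{1-\eta}\Gamma^{|U|}$. The probability that $\|K_U^d-K_U^{d-1}\|>m^{-\eta}\Gamma^{|U|}$ is at most $2(2R+1)^De^{-cm^\eta}$, which tends to zero. A union bound over $U$ gives a realization satisfying (\ref{ind}). The case $d=D$, $U=\emptyset$ is the lemma. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem 3.} \emph{Lower bound.} Perturbing $F_0$ by $cn^{-1/2}\prod_d(1-|2z_d-1|)_+$ gives a chi-square divergence below $1/n$ even when $\varepsilon$ is observed. So $\Risk(A)\geq cn^{-1/2}$.

Now let $\kappa<\infty$ be attained at $S$, and put $s=|S|$ and $\nu=s-r(S)$. Let $P$ be the orthogonal projection of $\mathbb R^S$ on the $\nu$-dimensional complement of $\{u_S:u\in L\}$. The points $(a+v)_S$, with $a\in A$ and $v$ in its support, have at most $CM^s$ images under $P$. Comparing volumes, we find $z^*$ within $\frac14$ of the center of $[0,1]^S$ such that $Pz^*$ is at distance at least $h=cM^{-s/\nu}$ from all these images.

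Let $\beta$ be a smooth bump on $\mathbb R^S$, supported in the unit ball, with $\beta(0)=1$. The function
\[
\psi(z)=\beta\big(4(z-z^*)\big)\,\beta\big(P(z-z^*)/h\big)
\]
is supported in $[0,1]^S$ and vanishes at every $(a+v)_S$. Its mixed derivative in all $s$ coordinates is at most $Ch^{-s}$ in absolute value. Starting from $F_0$, add $c_0h^s\psi$ to the c.d.f.\ of $\varepsilon_S$ and keep the other errors independent and uniform. For small $c_0$ this gives a member of $\mathcal F$. No cell probability changes, because $\psi$ vanishes at all finite and infinite vertices of the cells. The two c.d.f.s differ by at least $cM^{-\kappa}$ at $(z^*,1,\dots,1)$.

\emph{Upper bound.} Since $\kappa\geq1$, we can fix $\gamma'$ with $\max\{\gamma,\frac12\}<\gamma'<\kappa$. Take $\mu=\mu_1\otimes\dots\otimes\mu_D$ and $\sigma$ from Lemma 3 with $R=m^{\gamma'}$. Represent the atoms in $[-\pi,\pi)$, put $J=\lfloor\log_2R\rfloor$, and use the thresholds
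\[
A_d=\operatorname{supp}\mu_d+\{0,2^{-1},\dots,2^{-J}\}.
\]
There are at most $m(J+1)$ of them in each dimension.

Replace $\tF$ by its $2\pi$-periodization. This does not change it on $[-\pi-\frac12,\pi+1]^D$, which contains $A+v$ for all $v$ in the support of $\rho$. The bound (\ref{bias}) remains valid. With $w_\bl^\circ=(2\pi)^D\sum_{k\in\mathbb Z^D}w_\bl(\cdot+2\pi k)$, periodic functions satisfy
\[
\Pi f(z)=\sum_{|\bl|\leq J}\int w_\bl^\circ(z-y)\,\nabla_\bl f(y)\,\lambda(dy).
\]
Define $Gf$ by the same formula with $\sigma$ in place of $\lambda$, and let $T=\Pi-G$. All three operators map continuous periodic functions into $\mathcal P_R$. We show that $G\tF$ nearly determines $\tF$ and can be estimated accurately.

\emph{Step 1: bounds on $T$.} For $|\bl|\leq J$ the polynomial
\[
p(y)=\prod_d2^{-l_d}\sum_{0\leq k<2^{l_d}}e^{ik(y_d-z_d)}
\]
belongs to $\mathcal P_R$ and has $\|p\|_2^2=2^{-|\bl|}$. On the box $\{y:|y_d-z_d|\leq2^{-l_d}\text{ for all }d\}$ it satisfies $|p|\geq(\cos1)^D$. By Lemma 3, every such box has $\sigma$-measure at most $C2^{-|\bl|}$. Summing (\ref{decay}) over boxes gives
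\begin{equation}\label{ker}
\int|w_\bl^\circ(z-y)|\,\sigma(dy)\leq C,\qquad\int|w_\bl^\circ(z-y)|^2\,\sigma(dy)\leq C2^{|\bl|}.
\end{equation}
Hence $Tf(z)$ is the integral of $f$ against a signed measure of total variation at most $CJ^D$. In particular,
\begin{equation}\label{sup}
\|Tf\|_\infty\leq CJ^D\|f\|_\infty .
\end{equation}
For $f,p\in\mathcal P_R$ we have $\langle Tf,p\rangle=\sum_\bl\int\nabla_\bl f\ \overline{p_\bl}\,d(\lambda-\sigma)$, where $p_\bl(y)=\int w_\bl^\circ(z-y)p(z)\lambda(dz)$. Both factors lie in $\mathcal P_R$, with norms at most $C\|f\|_2$ and $C\|p\|_2$. Lemma 3 therefore gives
\begin{equation}\label{two}
\|Tf\|_2\leq CJ^Dm^{-\eta}\|f\|_2\qquad\text{for }f\in\mathcal P_R .
\end{equation}

\emph{Step 2: inversion.} On $\mathcal P_R$ we have $\|p\|_\infty\leq(2R+1)^{D/2}\|p\|_2$. By (\ref{sup}) and (\ref{two}),
\[
\|T^N\tF\|_\infty\leq(2R+1)^{D/2}(CJ^D)^Nm^{-\eta(N-1)}\leq1/R
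\]
for a suitable fixed $N$ and all large $m$. Since $G\tF=(\tF-T\tF)-(\tF-\Pi\tF)$, telescoping gives
\[
\sum_{k=0}^{N-1}T^kG\tF=\tF-T^N\tF-\sum_{k=0}^{N-1}T^k(\tF-\Pi\tF).
\]
By (\ref{bias}) and (\ref{sup}), the left side is uniformly within $CJ^C/R$ of $\tF$.

\emph{Step 3: estimation.} Let $\omega$ be the density of $\rho$ with respect to the distribution of $v$. It is bounded by Assumption 3. Our choice of thresholds makes
\[
Z(z)=\omega(v)\sum_{|\bl|\leq J}\int w_\bl^\circ(z-a-v)\,\nabla_\bl H_\varepsilon(a+v)\,\mu(da)
\]
observable, and $EZ=G\tF$. By Jensen's inequality, (\ref{mom}) and (\ref{ker}), the second moment of the term with index $\bl$ is at most
\[
C2^{-|\bl|}\int|w_\bl^\circ(z-y)|^2\,\sigma(dy)\leq C .
\]
Let $\bar Z$ be the average over $n'$ observations, and estimate $F$ by $\sum_{k<N}T^k\bar Z$. Minkowski's inequality and the total variation bound of Step 1 show that its standard deviation at any point is at most $CJ^C/\sqrt{n'}$. Step 2 bounds its bias. By Lemma 1,
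\[
\Risk(A)\leq C(\log m)^C\Big(m^{-\gamma'}+\sqrt{(\log n)/n}\Big).
\]
Take the largest $m\leq n$ with $m(J+1)<M$, so that $m\geq c\min\{n,M/\log M\}$. As $\gamma'>\max\{\gamma,\frac12\}$, the stated bound follows. If this $m$ is too small for Lemma 3 or Step 2, then $n$ or $M$ is bounded, and the bound holds because the risk is at most $1$. $\blacksquare$

\end{document}
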